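# Estimation of large covariance matrices in arbitrary real and complex linear concentration models under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a $p\times p$ normal covariance matrix $\Sigma$ under the loss $\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I)^2$, when $\Sigma^{-1}$ belongs to a known linear space of dimension $d$. From $n\ge4$ real observations with mean zero, we construct an estimator whose risk is at most $48d/(n-3)$ throughout the model. Nothing is assumed about $p$, the linear space, or the eigenvalues of $\Sigma$, and the maximum likelihood estimator need not exist. For $n\ge2$ complex observations the bound is $24d/(n-1)$. The estimator is the matrix geometric mean of two independent Rao–Blackwellized sample covariance matrices. Its analysis rests on an integration by parts inequality for possibly singular Wishart matrices conditioned on a linear statistic. We show that the largest minimax risk among models of dimension $d$ has exact order $\min(p,d/n)$. We also obtain lower confidence bounds for $\Sigma$ in the Loewner order.

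*2020 Mathematics Subject Classification.* Primary: 62H12. Secondary: 62C20, 62H22.

*Key words and phrases.* Linear concentration model, singular Wishart distribution, integration by parts, matrix geometric mean, minimax risk.

## 1 Introduction

The decision theory of covariance estimation, from James and Stein [12] and Haff [10] onward, measures error relative to the true covariance matrix. A standard loss of this kind is

$$L(\widehat\Sigma,\Sigma)=\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I)^2. \tag{1.1}$$

Konno [15] carried this theory to the case where the dimension $p$ exceeds the sample size $n$. He showed that the best multiple of the real sample covariance matrix has risk $p(p+1)/(n+p+1)$, and he found estimators that dominate it. Those estimators have rank $n$, so their loss is at least $p-n$. When $p$ is much larger than $n$, this is close to the loss $p$ of the zero matrix. One would like to know which kinds of prior structure permit a risk much smaller than $p$.

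We answer this question affirmatively for all the *linear concentration models* of Anderson [2], in which $\Sigma^{-1}$ lies in a given linear space. They include graphical models [5], graphical models with symmetries [11], Kronecker sum models [9], and Toeplitz precision matrices. Our main result, Theorem 2.3, gives for every such model of dimension $d$ and every $n\ge4$ an estimator with

$$\sup_\Sigma\ \mathbb E\,L(\widehat\Sigma,\Sigma)\le\frac{48d}{n-3}. \tag{1.2}$$

The Cramér–Rao bound for unbiased estimators is $2d/n$. The classical large-sample order is therefore attained from the fourth observation on, in every dimension and at every condition number.

The difficulty is that (1.1) has no upper bound. Overestimating the variance in one direction can ruin an estimator that is accurate in all the others, and when $n<p$ the data are orthogonal to most directions. A count of parameters cannot explain (1.2). For example, a Toeplitz precision matrix gives minimax risk of order $p/n$, whereas a Toeplitz covariance matrix, with the same $p$ parameters, gives at least $p-2n$ when $p$ is even (Section 2.4). The maximum likelihood estimator also violates (1.2), even on a tree (Remark 2.1).

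The closest earlier results need further conditions.

- Rothman, Bickel, Levina and Zhu [19] obtained squared Frobenius error of order $(p+s)\log p/n$ for a precision matrix with $s$ nonzero off-diagonal entries. Their graph is unknown, but the eigenvalues are bounded above and below.
- Kelner, Koehler, Meka and Moitra [13] avoided condition number bounds for particular classes of sparse graphical models.
- For a known graph, Devroye, Mehrabian and Reddad [6] found the total variation rate $\min(1,\sqrt{d/n})$ without eigenvalue conditions. This is informative only when $n>d\ge p$.
- Wiesel, Eldar and Hero [23] treated unbiased estimation and unbiased risk estimates for decomposable graphs.

For general graphs, even the existence of the maximum likelihood estimator is a delicate question [4, 22]. We know of no earlier bound of the form (1.2) for arbitrary linear concentration models.

The proof has two steps. The first shows that the conditional expectation of the sample covariance matrix, given the sufficient statistic, is accurate under a loss that grows only linearly in its large eigenvalues. As in [15], we integrate by parts in the observations, because the Wishart matrix may have no density. The linear map that appears also underlies the score matching estimator of Forbes and Lauritzen [8]. We control it by a Poincaré–Lelong type computation, which requires complex observations, so the real case is deduced from the complex one. Klartag [14] uses complex analyticity in a related way to study Gaussian measures near level sets.

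The second step removes the large eigenvalues by taking the geometric mean of two independent copies. It uses a trace inequality contained in the work of Ando and Hiai [3]. Lodhia, Levin and Levina [18] observed earlier that a matrix mean of split-sample estimators acts as a shrinkage device; they studied harmonic means of nonsingular Wishart matrices.

Section 2 gives the results for real observations and Section 3 those for complex observations. The longer proofs are collected in Section 4. Our results concern risk only. We do not claim that the constants are sharp, or that the estimators can be computed in polynomial time.

## 2 Real case

Let $\mathcal L$ be a known $d$-dimensional space of real symmetric $p\times p$ matrices that contains a positive-definite matrix. Put

$$\mathcal M(\mathcal L)=\{\Sigma\succ0:\ \Sigma^{-1}\in\mathcal L\}.$$

We observe independent vectors $x_1,\dots,x_n$ from $N_p(0,\Sigma)$. An unknown mean can be removed in the usual way, at the cost of one observation.

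Estimators are symmetric matrices, and $R(\widehat\Sigma,\Sigma)$ denotes the risk under (1.1). We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\pi$ for the orthogonal projection onto $\mathcal L$. Thus $L(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|^2$.

### 2.1 Conditional expectations of singular real Wishart matrices

Let $S=\sum_{i=1}^m x_ix_i'$, where $m<p$ is allowed. For $\Sigma\in\mathcal M(\mathcal L)$ we have $\mathrm{Tr}(\Sigma^{-1}S)=\mathrm{Tr}\{\Sigma^{-1}\pi(S)\}$, so $\pi(S)$ is sufficient. Hence

$$M=\frac1m\,\mathbb E[S\mid\pi(S)] \tag{2.1}$$

is a statistic, which can be evaluated under any one member of the model. It is nonnegative-definite and unbiased for $\Sigma$.

For $A\succeq0$, define

$$\psi(A)=\mathrm{Tr}\{(A-I)^2(A+I)^{-1}\},\qquad \Psi(M,\Sigma)=\psi(\Sigma^{-1/2}M\Sigma^{-1/2}).$$

**Theorem 2.1.** *If $m=2k$ for an integer $k\ge1$, then for every $\Sigma\in\mathcal M(\mathcal L)$,*

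$$\mathbb E\,\Psi(M,\Sigma)\le\frac{3d}{k}.$$

**Remark 2.1.** No such bound holds for $M$ under the loss (1.1). Consider the graphical model of the star with centre $1$, for which $d=2p-1$. Let $\Sigma=I$ and $m\ge2$.

For distinct leaves $j$ and $l$, the $(j,l)$ entry of $M$ is $s_{1j}s_{1l}/(ms_{11})$. Indeed, changing the sign of the residual from the regression of variable $j$ on variable $1$ leaves $\pi(S)$ unchanged. The maximum likelihood estimator has the same entry. The variables $s_{1j}/\sqrt{s_{11}}$ are independent and standard normal, so both estimators have risk at least $(p-1)(p-2)/m^2$. The ratio of this quantity to $d/m$ is unbounded.

### 2.2 Risk bounds for matrix means of unbiased estimators

The geometric and harmonic means of positive-definite matrices are

$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2},\qquad \mathsf H(A_1,\dots,A_q)=\Big(\frac1q\sum_{i=1}^qA_i^{-1}\Big)^{-1}.$$

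For nonnegative-definite arguments, add $\varepsilon I$ to each argument and let $\varepsilon\downarrow0$. Both means are monotone in each argument, so these limits exist. Both commute with $A\mapsto CAC^*$ for nonsingular $C$. See Kubo and Ando [16].

The next theorem requires neither normality nor second moments.

**Theorem 2.2.** *Let $q\ge2$. Let $M_1,\dots,M_q$ be independent and identically distributed nonnegative-definite matrices, real or complex, with mean $\Sigma\succ0$. Put $\rho=\mathbb E\,\Psi(M_1,\Sigma)$.*

(i) *The geometric mean satisfies $R(M_1\#M_2,\Sigma)\le4\rho$.*

(ii) *The harmonic mean $H=\mathsf H(M_1,\dots,M_q)$ satisfies*

$$\mathbb E\,\mathrm{Tr}\{(\Sigma^{-1}H)^q\}\le p\qquad\text{and}\qquad R(H,\Sigma)\le27q\rho.$$

### 2.3 Alternative estimators

**Theorem 2.3.** *Let $n\ge4$ and $k=\lfloor n/4\rfloor$. Let $M_1$ and $M_2$ be the statistics (2.1) computed from two disjoint groups of $2k$ observations, and put*

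$$\widehat\Sigma_{\rm G}=M_1\#M_2 .$$

*Then for every $\Sigma\in\mathcal M(\mathcal L)$,*

$$R(\widehat\Sigma_{\rm G},\Sigma)\le\frac{12d}{k}\le\frac{48d}{n-3}.$$

*Proof.* Theorem 2.1 gives $\rho\le3d/k$ in Theorem 2.2(i). □

The estimator need not belong to the model, and it may be singular. Each zero eigenvalue contributes $1$ to the loss, so its expected rank is at least $p-12d/k$. When $d=O(p)$ and $n\to\infty$, its risk per coordinate tends to zero however fast $p$ grows.

With more groups, one can guard against overestimation in all directions simultaneously.

**Theorem 2.4.** *Let $q\ge2$, $n\ge2q$ and $k=\lfloor n/(2q)\rfloor$. Let $\widehat\Sigma_{\rm H}$ be the harmonic mean of the statistics (2.1) computed from $q$ disjoint groups of $2k$ observations. Then for every $\Sigma\in\mathcal M(\mathcal L)$ and $0<\alpha<1$,*

$$\mathbb P\{\widehat\Sigma_{\rm H}\preceq(p/\alpha)^{1/q}\,\Sigma\}\ge1-\alpha,\qquad R(\widehat\Sigma_{\rm H},\Sigma)\le\frac{81qd}{k}. \tag{2.2}$$

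*Proof.* Combine Theorem 2.1 with Theorem 2.2(ii), and apply Markov's inequality to $\mathrm{Tr}\{(\Sigma^{-1}\widehat\Sigma_{\rm H})^q\}$. □

In particular, suppose that $q\ge\log(p/\alpha)/\log(1+\varepsilon)$. Then the numbers $v'\widehat\Sigma_{\rm H}v/(1+\varepsilon)$ are simultaneous lower confidence bounds, of level $1-\alpha$, for all the variances $v'\Sigma v$. They come from an estimator whose risk is $O(q^2d/n)$.

### 2.4 Minimax risk

Let

$$R_n(\mathcal L)=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\mathcal M(\mathcal L)}R(\widehat\Sigma,\Sigma).$$

For $\Sigma\in\mathcal M(\mathcal L)$, take an orthonormal basis $B_1,\dots,B_d$ of $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$. The matrix $\sum_aB_a^2$ does not depend on the basis, and its trace is $d$. Put

$$h(\mathcal L)=\inf_{\Sigma\in\mathcal M(\mathcal L)}\Big\|\sum_{a=1}^dB_a^2\Big\|_{\rm op}\ \ge\ \frac dp .$$

**Theorem 2.5.** *There is an absolute constant $c>0$ such that, for every $\mathcal L$ and every $n\ge1$,*

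$$R_n(\mathcal L)\ge\frac{c\,d}{n+h(\mathcal L)}.$$

The proof uses a recent inequality of Akbas and Sra [1], stated in Section 4.4. The upper bounds do not depend on it.

The zero estimator has risk $p$, and $12/\lfloor n/4\rfloor\le84/n$ for $n\ge4$. Theorems 2.3 and 2.5 therefore give the following result.

**Corollary 2.1.** *If $n\ge4$ and $h(\mathcal L)\le\kappa\max(n,d/p)$, then*

$$\frac{c}{1+\kappa}\min\Big(p,\frac dn\Big)\le R_n(\mathcal L)\le84\min\Big(p,\frac dn\Big).$$

*The upper bound holds without the condition on $h(\mathcal L)$.*

In the examples below $n\ge4$, and $h$ is bounded by taking $\Sigma=I$.

**Example 2.1 (invariant models).** Suppose that $I\in\mathcal L$, and that $\mathcal L$ is preserved under conjugation by an irreducible group of orthogonal matrices. Then $\sum_aB_a^2$ is symmetric and commutes with the group, so $h(\mathcal L)=d/p$.

For the unrestricted model, the resulting order $\min(p,p^2/n)$ agrees with Konno's formula. For the Kronecker sums $\Sigma^{-1}=A\otimes I_{p_2}+I_{p_1}\otimes B$, the minimax risk has order $\min\{p_1p_2,(p_1^2+p_2^2)/n\}$.

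**Example 2.2 (graphical models).** For a graph with $s$ edges and maximum degree $\Delta$, we have $d=p+s$ and $h(\mathcal L)\le1+\Delta/2$. The upper bound $84(p+s)/n$ holds for every graph. The diagonal submodel gives a lower bound of order $p/n$.

Hence every graph of bounded *average* degree has minimax risk of order $p/n$. This includes graphs with hubs or cliques much larger than $n$. If a clique has more than $n$ vertices, the maximum likelihood estimator does not exist.

**Example 2.3 (the hardest models of a given dimension).** If $d\le p$, the diagonal matrices that are constant on each of $d$ blocks have $h\le1$. If $p<d\le p(p+1)/2$, a graph with $d-p$ edges whose degrees differ by at most one has $h\le2d/p$. Thus, for all $1\le d\le p(p+1)/2$,

$$\frac c3\min\Big(p,\frac dn\Big)\le\sup_{\dim\mathcal L=d}R_n(\mathcal L)\le84\min\Big(p,\frac dn\Big).$$

**Example 2.4 (Toeplitz precision matrices).** Here $d=p$. The submodel with lags at most $p/2$ has dimension at least $p/2$. Its orthonormal basis, indexed by lag, satisfies $\|B_0\|_{\rm op}^2=1/p$ and $\|B_l\|_{\rm op}^2\le4/p$. So $h\le3$ for the submodel, and the minimax risk has order $p/n$.

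The next proposition shows that Theorem 2.3 can fail if the linear structure is placed on $\Sigma$, or if it is not known.

**Proposition 2.1.** (i) *If $p$ is even and $p>2n$, the minimax risk over all positive-definite Toeplitz matrices $\Sigma$ is at least $p-2n$.*

(ii) *Let $p\ge n+2$. Consider all $\Sigma\succ0$ whose inverse is diagonal apart from one principal block of size $n+2$ in an unknown position. The minimax risk over this set is at least $p-n$.*

If the position of the block in (ii) is known and $n\ge4$, Theorem 2.3 gives risk $O(n+p/n)$.

## 3 Complex case

Now let $\mathcal L$ be a real vector space of $p\times p$ Hermitian matrices, of real dimension $d$, that contains a positive-definite matrix. The observations $z_1,\dots,z_n\in\mathbb C^p$ are independent, with density proportional to $\exp(-z^*\Sigma^{-1}z)$. Estimators are Hermitian, and the remaining notation is that of Section 2. A complex normal vector or matrix is called *standard* if its entries are independent with density proportional to $e^{-|z|^2}$.

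### 3.1 Conditional expectations of singular complex Wishart matrices

The following inequality is the source of all our upper bounds. It says that $d$ quadratic statistics explain at most $3d/2$ of the total variance $pk$ of a normal matrix.

**Theorem 3.1.** *Let $Y$ and $V$ be independent standard complex normal $p\times k$ matrices. Put $Z=(Y+V)/\sqrt2$ and $W=ZZ^*$. Then*

$$\mathbb E\,\big\|\mathbb E[V\mid Y,\pi(W)]\big\|^2\le\frac{3d}{2}.$$

**Theorem 3.2.** *Let $k\ge1$ and $W=\sum_{i=1}^kz_iz_i^*$, and define the statistic*

$$M=\frac1k\,\mathbb E[W\mid\pi(W)]. \tag{3.1}$$

*Then $\mathbb E\,\Psi(M,\Sigma)\le3d/k$ for every $\Sigma\in\mathcal M(\mathcal L)$.*

*Proof.* Replace $z_i$ by $\Sigma^{-1/2}z_i$ and $\mathcal L$ by $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$. This preserves the conditioning $\sigma$-field and replaces $M$ by $\Sigma^{-1/2}M\Sigma^{-1/2}$. So we may assume that $\Sigma=I$ and represent $W$ as in Theorem 3.1.

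The matrix $\widetilde Z=(Y-V)/\sqrt2$ is standard and independent of $Z$. Since $Y=(Z+\widetilde Z)/\sqrt2$ and $V=(Z-\widetilde Z)/\sqrt2$,

$$\mathbb E[VY^*\mid\pi(W)]=\frac k2(M-I),\qquad \mathbb E[YY^*\mid\pi(W)]=\frac k2(M+I).$$

Put $C=(M-I)(M+I)^{-1}$. This is a Hermitian function of $\pi(W)$ with $\|C\|_{\rm op}\le1$. The two identities give

$$\mathbb E\,\mathrm{Tr}\{(CY)^*V\}=\frac k2\,\mathbb E\,\psi(M)=\mathbb E\|CY\|^2<\infty .$$

On the left we may replace $V$ by $\mathbb E[V\mid Y,\pi(W)]$. The Cauchy–Schwarz inequality and Theorem 3.1 then yield $\frac k2\mathbb E\,\psi(M)\le\frac32d$. □

### 3.2 Alternative estimators and minimax risk

**Theorem 3.3.** *Let $\Sigma\in\mathcal M(\mathcal L)$.*

(i) *For $n\ge2$, let $\widehat\Sigma_{\rm G}$ be the geometric mean of the statistics (3.1) from two disjoint groups of $k=\lfloor n/2\rfloor$ observations. Then*

$$R(\widehat\Sigma_{\rm G},\Sigma)\le\frac{12d}{k}\le\frac{24d}{n-1}.$$

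(ii) *For $n\ge q\ge2$, the harmonic mean of the statistics (3.1) from $q$ disjoint groups of $k=\lfloor n/q\rfloor$ observations satisfies (2.2).*

(iii) *The lower bound of Theorem 2.5 also holds for complex observations.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.2 and 2.2, as in Section 2.3. The proof of Theorem 2.5 in Section 4.4 covers (iii). □

## 4 Proofs

### 4.1 Proof of Theorem 3.1

For $z\in\mathbb C^N$, write $\partial_\gamma=\partial/\partial z_\gamma$ and $\bar\partial_\gamma=\partial/\partial\bar z_\gamma$. If $z$ is standard, and $f$ is smooth with $f$ and its first derivatives of polynomial growth, integration by parts gives

$$\mathbb E[z_\gamma f]=\mathbb E[\bar\partial_\gamma f]. \tag{4.1}$$

Let $\mathcal H^1$ be the space of functions that are square integrable under this normal law, together with their weak first derivatives. Smooth functions of compact support are dense in $\mathcal H^1$.

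Put $\delta_\beta=z_\beta-\bar\partial_\beta$. By (4.1), $\delta_\beta$ is the adjoint of $\partial_\beta$. The commutator $\partial_\gamma\delta_\beta-\delta_\beta\partial_\gamma$ is the identity if $\beta=\gamma$ and zero otherwise. Hence

$$\begin{aligned}\mathbb E\Big|\sum_\beta\delta_\beta u_\beta\Big|^2&=\sum_\beta\mathbb E|u_\beta|^2+\sum_{\beta,\gamma}\mathbb E\big[\partial_\gamma u_\beta\,\overline{\partial_\beta u_\gamma}\big]\\&\le\sum_\beta\mathbb E|u_\beta|^2+\sum_{\beta,\gamma}\mathbb E|\partial_\gamma u_\beta|^2 .\end{aligned}\tag{4.2}$$

This is the complex form of a second moment identity going back to Stein [20]. Applying (4.1) to a product also gives

$$\mathbb E[f\,\delta_\beta u]=\mathbb E[u\,\bar\partial_\beta f]. \tag{4.3}$$

By density, (4.2) and (4.3) extend from smooth functions of compact support to all $u_\beta,u\in\mathcal H^1$.

The next lemma bounds the variation of a moving subspace by its dimension alone, however close to degenerate its generators may be.

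**Lemma 4.1.** *Let $A(z)=\sum_{\gamma=1}^Nz_\gamma A_\gamma$, where the $A_\gamma$ are complex $N\times D$ matrices. Suppose that $A(z)$ has rank $D$ for some $z$. Let $P(z)$ be the orthogonal projection onto the column space of $A(z)$. Then the entries of $P$ belong to $\mathcal H^1$, and*

$$\sum_{\gamma=1}^N\mathbb E\|\partial_\gamma P\|^2\le D .$$

*Proof.* The closed set $\mathcal N$ on which $A(z)$ has rank less than $D$ is contained in the zero set of a nonzero polynomial in $z$. Outside $\mathcal N$ we have $P=A(A^*A)^{-1}A^*$. Since $\partial_\gamma A^*=0$,

$$\partial_\gamma P=(I-P)A_\gamma(A^*A)^{-1}A^*,\qquad \|\partial_\gamma P\|^2=\mathrm{Tr}\{(A^*A)^{-1}A_\gamma^*(I-P)A_\gamma\}.$$

For $\varepsilon>0$, put $Q=A^*A+\varepsilon I$ and $\phi=\log\det Q$. Then $\partial_\gamma\phi=\mathrm{Tr}(Q^{-1}A^*A_\gamma)$, and

$$\bar\partial_\gamma\partial_\gamma\phi=\mathrm{Tr}\{Q^{-1}A_\gamma^*(I-AQ^{-1}A^*)A_\gamma\}.$$

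The last expression is nonnegative, and outside $\mathcal N$ it tends to $\|\partial_\gamma P\|^2$ as $\varepsilon\downarrow0$. By (4.1),

$$\sum_\gamma\mathbb E[\bar\partial_\gamma\partial_\gamma\phi]=\sum_\gamma\mathbb E[z_\gamma\partial_\gamma\phi]=\mathbb E\,\mathrm{Tr}(Q^{-1}A^*A)\le D .$$

Fatou's lemma gives the asserted bound for the pointwise derivatives. Since $\bar\partial_\gamma P=(\partial_\gamma P)^*$, all the pointwise first derivatives of $P$ are square integrable.

It remains to show that they are weak derivatives. For almost every choice of the other complex coordinates, only finitely many values of $z_\gamma$ give a point of $\mathcal N$. Thus almost every line parallel to a real coordinate axis misses $\mathcal N$, and $P$ is smooth along it. Since $P$ is bounded, the characterization of Sobolev functions by absolute continuity on lines [7, Section 4.9.2] completes the proof. □

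*Proof of Theorem 3.1.* Identify $p\times k$ matrices with vectors in $\mathbb C^N$, where $N=pk$. Choose $B_1,\dots,B_D\in\mathcal L$, with $D$ as large as possible, such that $B_1Z,\dots,B_DZ$ are linearly independent over $\mathbb C$ for some $Z$. Then $1\le D\le d$.

Let $A(Z)$ have these vectors as columns, and let $P=P(Z)$ be as in Lemma 4.1. The columns are independent for almost every $Z$. At each such $Z$, the maximality of $D$ shows that

$$BZ\text{ lies in the range of }P(Z)\text{ for every }B\in\mathcal L. \tag{4.4}$$

Condition on $Y$, and let $\partial$, $\bar\partial$ and $\delta$ now act on the variable $V$. By Lemma 4.1 and Fubini's theorem, the entries of $V\mapsto P((Y+V)/\sqrt2)$ belong to $\mathcal H^1$ for almost every $Y$. Define

$$\eta_\alpha=\sum_{\beta=1}^N\delta_\beta P_{\alpha\beta},\qquad\alpha=1,\dots,N.$$

We have $\|P\|^2=D$ almost surely, and differentiation in $V$ introduces the factor $1/\sqrt2$. So (4.2) and Lemma 4.1 give, after averaging over $Y$,

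$$\mathbb E\|\eta\|^2\le D+\frac D2 . \tag{4.5}$$

Let $f$ be a smooth, compactly supported function of $\pi(W)$. The coordinates of $\pi(W)$ have the form $\mathrm{Tr}(Z^*BZ)$ with $B\in\mathcal L$. The $\bar\partial$-gradient of such a coordinate is $BZ/\sqrt2$. By (4.4) and the chain rule, $P\,\bar\partial f=\bar\partial f$ almost surely. Hence (4.3) and (4.1) give

$$\mathbb E[f\eta_\alpha\mid Y]=\mathbb E\Big[\sum_\beta P_{\alpha\beta}\bar\partial_\beta f\,\Big|\,Y\Big]=\mathbb E[\bar\partial_\alpha f\mid Y]=\mathbb E[fV_\alpha\mid Y].$$

It follows that $\mathbb E[V\mid Y,\pi(W)]=\mathbb E[\eta\mid Y,\pi(W)]$. Jensen's inequality and (4.5) finish the proof. □

### 4.2 Proof of Theorem 2.1

Put $z_j=(x_j+\sqrt{-1}\,x_{j+k})/\sqrt2$ for $j=1,\dots,k$. These are independent complex normal vectors with covariance matrix $\Sigma$. The real part of $W=\sum_jz_jz_j^*$ is $S/2$, and its imaginary part is antisymmetric. Regarding $\mathcal L$ as a space of Hermitian matrices, we therefore have $\pi(W)=\pi(S)/2$.

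Changing the signs of $x_{k+1},\dots,x_{2k}$ preserves the distribution of the sample and the value of $S$, and it conjugates $W$. So the imaginary part of $W$ has conditional mean zero given $\pi(S)$. Thus the statistics (2.1) and (3.1) coincide, and Theorem 3.2 applies. □

### 4.3 Proof of Theorem 2.2

We first give two deterministic inequalities.

**Lemma 4.2.** *For nonnegative-definite matrices $A$, $B$ and $A_1,\dots,A_q$,*

$$\|A\#B-I\|^2\le\mathrm{Tr}\{(A-I)(B-I)\}+2\psi(A)+2\psi(B), \tag{4.6}$$

$$\mathrm{Tr}\,\mathsf H(A_1,\dots,A_q)\ge\frac1q\sum_{i=1}^q\mathrm{Tr}A_i-\Big(12+\frac3q\Big)\sum_{i=1}^q\psi(A_i). \tag{4.7}$$

*Proof.* By passing to the limit, we may assume that all the matrices are positive-definite.

The matrix $G=A\#B$ satisfies $GA^{-1}G=B$. So $U=A^{-1/2}GB^{-1/2}$ is unitary, and $G=A^{1/2}UB^{1/2}$. It follows that

$$\mathrm{Tr}\,G^2=\mathrm{Tr}\{(UB^{1/2}A^{1/2})^2\}\le\|UB^{1/2}A^{1/2}\|^2=\mathrm{Tr}(AB),$$

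which is a special case of the log-majorization results in [3]. Since $G\succeq0$, we also have

$$2\,\mathrm{Tr}\,G\ge2\,\mathrm{Re}\,\mathrm{Tr}(U^*G)=\mathrm{Tr}A+\mathrm{Tr}B-\|U^*A^{1/2}U-B^{1/2}\|^2 .$$

Combining these bounds gives

$$\|G-I\|^2\le\mathrm{Tr}\{(A-I)(B-I)\}+\|U^*A^{1/2}U-B^{1/2}\|^2 .$$

The last term is at most $2\|A^{1/2}-I\|^2+2\|B^{1/2}-I\|^2$. Now (4.6) follows from $(\sqrt x-1)^2\le(x-1)^2/(x+1)$.

For (4.7), let $r_i$ be the number of eigenvalues of $A_i$ below $1/2$. Let $F_i$ be obtained from $A_i$ by applying $x\mapsto\min(1/x,2)$ to its eigenvalues. We have $(x-1)^2/(x+1)\ge1/6$ for $x\le1/2$. Considering $x\le1/2$ and $x\ge1/2$ separately, we also get

$$\min(1/x,2)+x-2\le\frac{3(x-1)^2}{x+1}\qquad(x>0).$$

Therefore

$$r_i\le6\psi(A_i),\qquad \mathrm{Tr}F_i\le2p-\mathrm{Tr}A_i+3\psi(A_i). \tag{4.8}$$

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $q^{-1}\sum_iA_i^{-1}$. This matrix differs from $q^{-1}\sum_iF_i$ by a matrix of rank at most $\sum_ir_i$. Weyl's inequalities give

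$$\sum_j\min(\lambda_j,2)\le2\sum_ir_i+\frac1q\sum_i\mathrm{Tr}F_i .$$

Finally, $1/\lambda\ge2-\min(\lambda,2)$ for $\lambda>0$. Summing over the $\lambda_j$ and using (4.8) gives (4.7). □

*Proof of Theorem 2.2.* The means commute with congruences, so we may assume that $\Sigma=I$. By independence, $\mathbb E\,\mathrm{Tr}\{(M_1-I)(M_2-I)\}=0$. Part (i) now follows from (4.6).

For (ii), put $A_i=M_i+\varepsilon I$ and $H_\varepsilon=\mathsf H(A_1,\dots,A_q)$. The logarithm is operator concave, so $q\log H_\varepsilon\preceq\sum_i\log A_i$.

Lieb's theorem [17, Theorem 6] states that $A\mapsto\mathrm{Tr}\exp(C+\log A)$ is concave on the positive-definite matrices, for each Hermitian $C$. Following Tropp [21], we apply it with Jensen's inequality to each $A_i$ in turn. This gives

$$\mathbb E\,\mathrm{Tr}H^q\le\mathbb E\,\mathrm{Tr}H_\varepsilon^q\le\mathbb E\,\mathrm{Tr}\exp\Big(\sum_i\log A_i\Big)\le p(1+\varepsilon)^q .$$

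Hence $\mathbb E\,\mathrm{Tr}H^q\le p$. Since $x^2\le(2/q)x^q+1-2/q$ for $x\ge0$, we also have $\mathbb E\,\mathrm{Tr}H^2\le p$. By (4.7),

$$R(H,I)\le2(p-\mathbb E\,\mathrm{Tr}H)\le(24q+6)\rho\le27q\rho .\qquad\square$$

### 4.4 Proof of Theorem 2.5

We use the following matrix-weighted Poincaré inequality of Akbas and Sra [1, Lemma 2.2]. Let $g$ be standard normal in $\mathbb R^d$, and let $\Omega(g)=I+\sum_ag_aE_a$ with real symmetric $E_a$. Put

$$K=(\det\Omega)^4\,\Omega^{-1}\mathbf 1\{\Omega\succ0\}.$$

Then every vector-valued polynomial $F(g)$ satisfies

$$\mathbb E[F'KF]-\mathbb E[KF]'(\mathbb EK)^{-1}\mathbb E[KF]\le\sum_a\mathbb E\Big[\frac{\partial F'}{\partial g_a}K\frac{\partial F}{\partial g_a}\Big]. \tag{4.9}$$

The next lemma is a variant of their small-ball estimate, and we prove it by their method.

**Lemma 4.3.** *Let $B_1,\dots,B_d$ be orthonormal Hermitian matrices with $\sum_aB_a^2\preceq\mu I$, where $\mu\ge1$. Then*

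$$\mathbb P\Big\{\Big\|\sum_ag_aB_a\Big\|_{\rm op}<4\sqrt\mu\Big\}\ge e^{-2d}.$$

*Proof.* Let $E_a$ be the real symmetric $4p\times4p$ representation of $\mathrm{Diag}(B_a,-B_a)/(4\sqrt\mu)$. Then $\sum_aE_a^2\preceq I/16$ and $\sum_a\mathrm{Tr}E_a^2\le d/4$. For $0\le t\le1$, put

$$\Omega_t=I+t\sum_ag_aE_a,\qquad w_t=(\det\Omega_t)^4\mathbf 1\{\Omega_t\succ0\},$$

$$\zeta(t)=\mathbb E\,w_t,\qquad \Gamma_t=\mathbb E[w_t\Omega_t^{-1}]/\zeta(t).$$

The eigenvalues of $\Omega_t$ come in pairs $1\pm\lambda$. So $w_t$ is an even function of $g$ with values in $[0,1]$, and the probability in the lemma is at least $\zeta(1)$. By dominated convergence, $\zeta$ is continuously differentiable and $\Gamma_t$ is continuous.

Evenness gives $\mathbb E[w_t\Omega_t]=\zeta(t)I$, so $\Gamma_t\succeq I$ by Jensen's inequality. Applying (4.9) to $\Omega_t$ and $F=\Omega_tv$, for every fixed vector $v$, gives

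$$I-\Gamma_t^{-1}\preceq t^2\sum_aE_a\Gamma_tE_a. \tag{4.10}$$

Thus $s=\|\Gamma_t\|_{\rm op}$ satisfies $1-1/s\le s/16$, which excludes $s=2$. Since $\Gamma_0=I$, continuity gives $\Gamma_t\preceq2I$ for all $t\in[0,1]$. Taking traces in (4.10),

$$\mathrm{Tr}(\Gamma_t-I)\le2\,\mathrm{Tr}(I-\Gamma_t^{-1})\le t^2d .$$

Therefore $t\zeta'(t)/\zeta(t)=-4\,\mathrm{Tr}(\Gamma_t-I)\ge-4t^2d$. Integration gives $\zeta(1)\ge e^{-2d}$. □

*Proof of Theorem 2.5.* The argument applies to both real and complex observations. Fix a member of the model and transform it to $I$, as in the proof of Theorem 3.2. Let $B_1,\dots,B_d$ be an orthonormal basis of the transformed space. Put

$$\mu=n+\Big\|\sum_aB_a^2\Big\|_{\rm op},\qquad\tau^2=\frac1{64\mu}.$$

Let $\theta$ have the distribution $N_d(0,\tau^2I)$ conditioned on $\|\sum_a\theta_aB_a\|_{\rm op}<1/2$. Take $\Sigma^{-1}=I+\sum_a\theta_aB_a$.

By Lemma 4.3, the density of $\theta$ is at most $e^{2d}(2\pi\tau^2)^{-d/2}$. Its differential entropy is therefore at least $\frac d2\log(2\pi\tau^2)-2d$. Along each ray from the origin the conditioning truncates the radius from above, so $\mathbb E|\theta|^2\le d\tau^2$.

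For $|x|\le1/2$ we have $(1+x)^{-1}-1+\log(1+x)\le2x^2$. So the Kullback–Leibler divergence of the law of one observation at $\theta$ from its law at $0$ is at most $2|\theta|^2$. The mutual information between $\theta$ and the sample is then at most $2nd\tau^2\le d/32$.

For any estimator $\hat\theta$, the conditional entropy of $\theta$ given the sample is at most $\frac d2\log(2\pi e\,\mathbb E|\hat\theta-\theta|^2/d)$. Combining this with the entropy and information bounds, we obtain

$$\mathbb E|\hat\theta-\theta|^2\ge e^{-6}d\tau^2. \tag{4.11}$$

Given $\widehat\Sigma$, let $\widetilde\Sigma$ be its Frobenius projection onto the convex set $\{A:\frac23I\preceq A\preceq2I\}$, which contains $\Sigma$. Put $\hat\theta_a=\mathrm{Tr}\{B_a(\widetilde\Sigma^{-1}-I)\}$. Then

$$|\hat\theta-\theta|\le\|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\le\frac94\|\widehat\Sigma-\Sigma\|\le\frac92L(\widehat\Sigma,\Sigma)^{1/2}.$$

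By (4.11), the Bayes risk is at least $cd/\mu$ for an absolute constant $c>0$. Optimizing over the member of the model fixed at the start completes the proof. □

### 4.5 Proof of Proposition 2.1

Let $X$ be the $n\times p$ matrix with rows $x_i'$. It suffices to consider estimators of bounded risk.

**Lemma 4.4.** *Let $\mathcal E$ be a subspace of $\mathbb R^p$, and let $\mathcal U\subset\mathcal E\setminus\{0\}$ be open in $\mathcal E$. Suppose that $\Sigma_u\succeq0$ depends continuously on $u\in\mathcal U$ and has kernel $\mathbb Ru$. Suppose that $\widehat\Sigma$ has bounded risk on $\{\Sigma_u+\varepsilon I:u\in\mathcal U,\ \varepsilon>0\}$. Then, for almost every $X$ whose kernel meets $\mathcal U$, we have $v'\widehat\Sigma v=0$ for all $v\in\mathcal E\cap\ker X$.*

*Proof.* Fix a countable base of $\mathcal U$ consisting of balls. Suppose that $u_0'\widehat\Sigma(X)u_0\ne0$ for some $u_0\in\mathcal U\cap\ker X$, and let $\mathcal V$ be a ball of the base that contains $u_0$. Below, $b$ denotes positive constants that do not depend on the small number $\varepsilon$.

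The points $u$ in a small fixed neighbourhood of $u_0$ with $|Xu|^2\le\varepsilon$ form a set of volume at least $b\varepsilon^{n/2}$. At these points, the density $f_{u,\varepsilon}(X)$ of the sample under $\Sigma_u+\varepsilon I$ is at least $b\varepsilon^{-n/2}$. The loss there is at least

$$\Big(\frac{u'\widehat\Sigma u}{\varepsilon|u|^2}-1\Big)^2\ge b\varepsilon^{-2}.$$

Hence

$$\int_{\mathcal V}L(\widehat\Sigma(X),\Sigma_u+\varepsilon I)\,f_{u,\varepsilon}(X)\,du\to\infty\qquad(\varepsilon\downarrow0).$$

The integral of the left side over $X$ is bounded in $\varepsilon$. By Fatou's lemma, applied to each ball of the base, such $X$ form a null set.

For every other $X$ whose kernel meets $\mathcal U$, the quadratic form of $\widehat\Sigma$ vanishes on a nonempty open subset of $\mathcal E\cap\ker X$. It therefore vanishes on that whole subspace. □

We also use the following observation. Suppose that the quadratic form of $\widehat\Sigma$ vanishes on mutually $\Sigma$-orthogonal subspaces of total dimension $r$. Then $L(\widehat\Sigma,\Sigma)\ge r$, because $\widehat\Sigma$ has $r$ zero diagonal entries in a suitable $\Sigma$-orthonormal basis.

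*Proof of* (i). Let $\mathcal E_\pm=\{u:u_{p+1-j}=\pm u_j\text{ for all }j\}$. These spaces have dimension $p/2$, and they are $\Sigma$-orthogonal for every symmetric Toeplitz $\Sigma$.

Let $\mathcal U_\pm$ consist of those $u\in\mathcal E_\pm$ for which $\sum_ju_jz^{j-1}$ is nonzero and has $p-1$ distinct roots on the unit circle. The roots of the polynomials from $\mathcal E_\pm$ are symmetric under $z\mapsto1/\bar z$. A simple root therefore cannot leave the circle under a small perturbation, so $\mathcal U_\pm$ is open in $\mathcal E_\pm$.

With $a(\omega)=(1,\omega,\dots,\omega^{p-1})'$, put $\Sigma_u=\sum_\omega a(\omega)a(\omega)^*$, where the sum runs over the roots. This matrix is real and Toeplitz, and it satisfies the assumptions of Lemma 4.4.

Let $\Sigma_0$ be the same sum over $p-2$ distinct nonreal points of the circle, chosen in conjugate pairs. Let $\chi$ be the monic polynomial with these roots. The kernel of $\Sigma_0$ is spanned by the coefficient vectors $u_\pm\in\mathcal U_\pm$ of $\chi(z)(1\pm z)$.

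A sample from $\Sigma_0+\varepsilon I$ can be written $X=X_0+\sqrt\varepsilon X_1$, where $X_0$ is a sample from $\Sigma_0$ and $X_1$ is standard normal. Almost surely $X_0u_\pm=0$, and $X_0$ has rank $n$ on each $\mathcal E_\pm$ because $n\le p/2-1$. Kernels of surjective maps vary continuously. So $\ker X$ meets both $\mathcal U_+$ and $\mathcal U_-$ with probability tending to one as $\varepsilon\downarrow0$. On that event, Lemma 4.4 shows that the loss is almost surely at least $2(p/2-n)$.

*Proof of* (ii). Apply Lemma 4.4 to each coordinate subspace $\mathcal E$ of dimension $n+2$, with $\mathcal U=\mathcal E\setminus\{0\}$ and $\Sigma_u=I-uu'/|u|^2$. The inverse of $\Sigma_u+\varepsilon I$ is a linear combination of $I$ and $uu'$, so it has the required form.

Almost surely, $\ker X$ has a basis $v_{n+1},\dots,v_p$ in which $v_j$ is supported on $\{1,\dots,n,j\}$. Any two of these vectors lie in a common $\mathcal E$. By polarization, $v_j'\widehat\Sigma v_l=0$ for all $j$ and $l$. The quadratic form of $\widehat\Sigma$ thus vanishes on $\ker X$, and the loss is at least $p-n$. □

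## References

[1] Akbas, E. and Sra, S. (2026). A proof of the Matrix Spencer conjecture. Preprint, arXiv:2608.28816.

[2] Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. Essays in Probability and Statistics, 1–24. Univ. North Carolina Press, Chapel Hill.

[3] Ando, T. and Hiai, F. (1994). Log majorization and complementary Golden–Thompson type inequalities. Linear Algebra Appl. **197/198** 113–131.

[4] Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. Scand. J. Statist. **20** 263–270.

[5] Dempster, A. P. (1972). Covariance selection. Biometrics **28** 157–175.

[6] Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. Electron. J. Statist. **14** 2338–2361.

[7] Evans, L. C. and Gariepy, R. F. (1992). Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton.

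[8] Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. Linear Algebra Appl. **473** 261–283.

[9] Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). J. Roy. Statist. Soc. Ser. B **81** 901–931.

[10] Haff, L. R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. Ann. Statist. **8** 586–597.

[11] Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. J. Roy. Statist. Soc. Ser. B **70** 1005–1027.

[12] James, W. and Stein, C. (1961). Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Prob. **1** 361–379.

[13] Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. Adv. Neural Inf. Process. Syst. **33**. arXiv:1905.01282.

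[14] Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. J. Geom. Anal. **28** 2008–2027.

[15] Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. J. Multivariate Anal. **100** 2237–2253.

[16] Kubo, F. and Ando, T. (1980). Means of positive linear operators. Math. Ann. **246** 205–224.

[17] Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. Adv. Math. **11** 267–288.

[18] Lodhia, A., Levin, K. and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. Bernoulli **28** 2578–2605. arXiv:1910.07434.

[19] Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. Electron. J. Statist. **2** 494–515.

[20] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9** 1135–1151.

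[21] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12** 389–434.

[22] Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. Ann. Statist. **40** 238–261.

[23] Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. IEEE Trans. Signal Process. **58** 1482–1492.
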